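# Optimal Rates for Structured Pruning of Compressible Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wolfe and Kyrillidis proved that i-SpaSP prunes a two-layer ReLU network to $s$ neurons with error $\mathcal O(\|W\|_F\,s^{1-1/p})$, provided that the hidden representation is $p$-compressible and the weights have the restricted isometry property (RIP). We determine the optimal error for compressible networks of every depth, with and without the RIP. Under the RIP it is of order $s^{1/2-1/p}$, independently of the dense width. If only the column norms of the weights are bounded, the optimal exponent is multiplied by $(2-2p)/(2-p)$ at each additional layer. The required width is then doubly exponential in the depth, even with arbitrary retraining. One deterministic polynomial-time algorithm attains these rates without knowing any of the parameters. It also satisfies a bound, valid for all networks, that involves only singular values of the weights and activations.

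## 1 Introduction

**Background.** Structured pruning replaces a wide network by a narrow one with nearly the same output. Wolfe and Kyrillidis [1] related its error to the sparsity of hidden representations. Suppose that the $i$-th most active neuron has total activation at most $Ri^{-1/p}$, and that the outgoing weights $W$ have the RIP. Their algorithm, i-SpaSP, then keeps $s$ of the $d$ neurons with error

$$\mathcal O\big(R\,\|W\|_F\,s^{1-1/p}\big).\tag{1}$$

This bound has three limitations:

- The RIP forces $\|W\|_F\ge\sqrt{0.9d}$, so (1) grows with the dense width.
- For $d\ge4s$, the RIP requires at least $4s$ outputs. This excludes a ten-class classifier once $s\ge3$.
- With $L$ hidden layers, the bound acquires entrywise $\ell_1$ norms of the weights and factors as large as $d^{(L-1)/2}$. Removing the latter was left open in [1].

**This Work.** We remove these limitations and prove matching lower bounds.

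1. With no assumption on the weights, refitting improves (1) by a full factor of $s$, to $\mathcal O(R\|W\|_F\,s^{-1/p})$. This follows from a bound for arbitrary deep networks (Theorem 2 and Corollary 3).
2. We determine the worst-case error under the RIP and under a scale of weaker conditions that ends at bounded column norms. Upper and lower bounds agree up to constants independent of width and depth (Theorem 5).
3. We show that i-SpaSP attains the optimal rate under the hypotheses of [1] when it is run on the dense representations. For the sequential version in [1], we remove the powers of $d$ (Theorem 7).

## 2 Preliminaries

**Notation.** We write $h_{(i)}$ for the $i$-th largest entry of a vector $h$, and $h_{\mathcal S}$ for its restriction to an index set $\mathcal S$. The diagonal matrix $D_{\mathcal S}$ performs this restriction. For a matrix $A$, $\mu(A)$ is the vector of row sums, $\|A\|_1$ is the entrywise $\ell_1$ norm, and $\|A\|_{1\to1}$ is the largest $\ell_1$ norm of a column. If $A$ has singular values $\varsigma_1\ge\varsigma_2\ge\cdots$, padded with zeros, we put

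$$\operatorname{tail}_k(A)^2=\sum_{i>k}\varsigma_i^2,\qquad \omega_k(A)^2=\frac1k\sum_{i\le k}\varsigma_i^2,\qquad \lambda_k(A)=\max_{\|v\|_2=1,\ \|v\|_0\le k}\|Av\|_2 .$$

Note that $\omega_k(A)\le\min\{\|A\|_{op},\|A\|_F/\sqrt k\}$.

Throughout, $0<p<1$ and $R>0$, and we set

$$\alpha=\frac1p-\frac12,\qquad Q=\frac R{1-p}.$$

A non-negative matrix $H$ is *compressible* if its $i$-th largest Euclidean row norm is at most $Ri^{-1/p}$ for all $i$. It is *row-sum compressible* if $\mu(H)_{(i)}\le Ri^{-1/p}$ for all $i$. The second condition is the one used in [1], and it implies the first.

**Network Architecture.** The columns of $X$ are $B$ data points, and $\sigma$ is the ReLU. A network with $L$ hidden layers of arbitrary widths computes

$$U^{(0)}=W^{(0)}X,\qquad H^{(\ell)}=\sigma(U^{(\ell-1)}),\qquad U^{(\ell)}=W^{(\ell)}H^{(\ell)}\quad(1\le\ell\le L).$$

Its output is $U^{(L)}$. The two-layer case is $L=1$.

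Hats denote the pruned network, with $\hat U^{(0)}=U^{(0)}$. We write $G^{(\ell)}=\sigma(\hat U^{(\ell-1)})$ for layer $\ell$ after the earlier layers have been pruned, and $e_\ell=\|U^{(\ell)}-\hat U^{(\ell)}\|_F$. The output error is $e_L$. Since $\sigma$ is 1-Lipschitz,

$$\|H^{(\ell)}-G^{(\ell)}\|_F\le e_{\ell-1}.\tag{2}$$

*Deletion* keeps a set $\mathcal S_\ell$ of neurons in each layer and changes no surviving weight. In that case $\hat U^{(\ell)}=W^{(\ell)}D_{\mathcal S_\ell}G^{(\ell)}$.

## 3 Related Work

**Pruning.** Mariet and Sra [2] refit outgoing weights by least squares after selecting neurons. Chee et al. [3] select neurons through an interpolative decomposition of the activations. El Halabi et al. [4] combine refitting with forward selection, and Step III below is their asymmetric variant. Their bound on the squared layer error decays like $e^{-cs/d}$, where $c$ is a submodularity ratio.

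**Provable Pruning.** Apart from [1], the closest result is the spectral pruning bound of Suzuki et al. [5]. It uses order $N\log N$ neurons for a layer with $N$ degrees of freedom. Each later layer multiplies the error by a data-dependent coefficient and by a constant multiple of an upper bound on $\|W\|_F$. Theorem 2 needs order $N$ neurons, and its propagation factor is exactly $\|W\|_{op}$.

Ye et al. [6] obtain exponential rates with constants that depend on the network. By Theorem 5, no such rate holds uniformly over compressible networks. Other guarantees concern $\ell_q$-sparse weights [7], wide perceptrons [8], or analytic activations in low input dimension [9]. Ferré et al. [10] prove a lower bound for deleting neurons from random networks. We know of no earlier matching bounds for deep networks with compressible activations.

**Greedy Selection.** Lemma 1 is a matrix version of an inequality of Barron, Cohen, Dahmen and DeVore [11], and follows their proof. The idea of keeping the large terms of a sum and treating the rest greedily goes back to DeVore and Temlyakov [12]. Lemma 4 refines the block decomposition used in compressed sensing; see [13]. We also use the following theorem.

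**Row selection (Guruswami and Sinop [14]).** *Let $G$ be a matrix, and let $P_{\mathcal C}$ project onto the span of its rows indexed by $\mathcal C$. For $r\ge j\ge1$, a deterministic polynomial-time algorithm finds $\mathcal C$ with $|\mathcal C|\le r$ and*

$$\|G(I-P_{\mathcal C})\|_F^2\le\tfrac{r+1}{r+1-j}\operatorname{tail}_j(G)^2 .$$

## 4 Methodology

> **Algorithm 1.** Given $s\ge37$, let $k=\lfloor s/37\rfloor$. For $\ell=1,\dots,L$, write $G=G^{(\ell)}$, and let $P_{\mathcal S}$ project onto the span of the rows of $G$ indexed by $\mathcal S$.
>
> **Step I: Keeping Active Neurons.** Let $\mathcal S$ index the $k$ rows of $H^{(\ell)}$ with largest norm.
>
> **Step II: Spanning the Layer.** Add the indices found by row selection on $G$, with $r=4k$ and $j=2k$.
>
> **Step III: Fitting the Residual.** Repeat $32k$ times: add an index $i$ minimizing $\|U^{(\ell)}(I-P_{\mathcal S\cup\{i\}})\|_F$.
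>
> Set $\mathcal S_\ell=\mathcal S$, $\hat W^{(\ell)}=U^{(\ell)}(G_{\mathcal S,:})^\dagger$ and $\hat U^{(\ell)}=U^{(\ell)}P_{\mathcal S}$.
>
> **Return** the network with weights $W^{(0)}_{\mathcal S_1,:},\ \hat W^{(1)}_{\mathcal S_2,:},\dots,\hat W^{(L-1)}_{\mathcal S_L,:},\ \hat W^{(L)}$.

A step stops early if no neurons remain. The returned network has at most $s$ neurons per hidden layer, and its output is $\hat U^{(L)}$.

**Why three steps?** Step I lets the refit compete with every truncation to the $j\le k$ most active neurons. This matters because keeping fewer neurons can reduce the amplification of earlier errors. Step II leaves only the spectral tail of the layer unexplained. Step III then gains a further factor $k^{-1/2}$ on what remains.

### 4.1 Computational Complexity

Step I is a sort, and Step II runs in polynomial time by [14]. If all widths are at most $d$, Step III needs one initial matrix product and then $\mathcal O(d^2+dB)$ operations per selected neuron, using rank-one updates. We have not optimized the constant 37.

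## 5 Theoretical Results

Appendix A contains the proofs. We start with a single layer.

**Lemma 1.** *Let $\rho_i$ be the distance from row $i$ of $G^{(\ell)}$ to the span of the rows chosen in Steps I and II. For every matrix $M$ of the same size as $W^{(\ell)}$, Algorithm 1 satisfies*

$$e_\ell^2\le\|U^{(\ell)}-MG^{(\ell)}\|_F^2+\frac1{8k}\Big(\sum_i\rho_i\|M_{:,i}\|_2\Big)^2 .$$

Taking $M$ to be a suitable low-rank part of $W^{(\ell)}$ gives a bound with no hypotheses.

**Theorem 2.** *For every network and every dataset, Algorithm 1 satisfies*

$$e_L^2\le2\sum_{\ell=1}^L\omega_k(W^{(\ell)})^2\,\operatorname{tail}_k(H^{(\ell)})^2\prod_{j=\ell+1}^L\|W^{(j)}\|_{op}^2 .$$

To compare with [5], let $N=\sum_i\varsigma_i^2/(\varsigma_i^2+\nu)$ be the degrees of freedom of $H$ at level $\nu>0$. If $k\ge2N$, then $\varsigma_k^2\le\nu$, so $\operatorname{tail}_k(H)^2\le2\nu N\le k\nu$. The layer's own term $\omega_k(W)\operatorname{tail}_k(H)$ is therefore at most $\|W\|_F\sqrt\nu$.

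**Corollary 3.** *If all hidden layers are compressible, Algorithm 1 satisfies*

$$e_L\le\sqrt2\,R\,k^{-1/p}\Big(\sum_{\ell=1}^L\|W^{(\ell)}\|_F^2\prod_{j>\ell}\|W^{(j)}\|_{op}^2\Big)^{1/2}.$$

*The exponent is optimal. For all $s$ and $L$, some compressible network with $\|W^{(\ell)}\|_F\le1$ for $\ell\ge1$ has distance at least $c_pRs^{-1/p}$ from every network with $L$ hidden layers of width at most $s$. Here $c_p>0$ depends only on $p$.*

The norms in Corollary 3 can still grow with the dense width. For width-independent bounds, we impose one of the following conditions on $W^{(1)},\dots,W^{(L)}$. The matrix $W^{(0)}$ is unrestricted.

**Assumption 1 (RIP, as in [1]).** $0.9\|v\|_2^2\le\|Wv\|_2^2\le1.1\|v\|_2^2$ whenever $\|v\|_0\le4s$.

**Assumption 2 (Restricted growth).** $\lambda_j(W)\le\kappa j^\gamma$ for $1\le j\le2s$, where $\kappa\ge1$ and $0<\gamma\le\frac12$.

For $\gamma=\frac12$, Assumption 2 says exactly that all columns have norm at most $\kappa$. Both assumptions enter through the next lemma.

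**Lemma 4.** *Suppose $\|H_{i,:}\|_2\le h_i$ and $h_{(i)}\le Ri^{-1/p}$ for all $i$. Let $\mathcal T$ index the $j$ largest entries of $h$. For all $W$, $G$ and $\mathcal S$,*

$$\|W(H-D_{\mathcal S}G)\|_F^2\le\lambda_{|\mathcal S\cup\mathcal T|+j}(W)^2\Big(\|H-G\|_F^2+\|h_{\mathcal T\setminus\mathcal S}\|_2^2+Q^2j^{-2\alpha}\Big).$$

Fix one of the two assumptions. Consider all finite datasets and networks that satisfy it and have $L$ compressible hidden layers. Define two worst-case errors over this class:

- $\mathcal E_{\rm any}$ is the supremum of the best error achievable by *any* network with $L$ hidden layers of width at most $s$.
- $\mathcal E_{\rm del}$ is the same quantity when only deletion is allowed.

**Theorem 5 (Optimal rates).** *Let $s\ge37$ and $L\ge1$. Under Assumption 2, put $\theta=1-\gamma/\alpha\in(0,1)$. The following expressions are both upper and lower bounds, up to factors depending only on $p$ in the first row and only on $p,\kappa,\gamma$ in the second.*

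| | $\mathcal E_{\rm any}$ | $\mathcal E_{\rm del}$ |
|---|---|---|
| Assumption 1 | $R\min\{1,\ 1.1^{L/2}s^{-\alpha}\}$ | $R\min\{1,\ 1.1^{L/2}s^{-\alpha}\}$ |
| Assumption 2 | $R\,s^{-\alpha\theta^{L-1}}$ | $R\,s^{-\alpha\theta^{L}}$ |

*Algorithm 1 attains the first column. Keeping a suitable number of the most active neurons in each layer attains the second.*

Thus retraining gains only a constant in the worst case under the RIP. Under Assumption 2, it gains exactly one layer of depth.

For bounded columns, $\theta=(2-2p)/(2-p)$ and $\alpha\theta=1/p-1$. So the exponent in (1) is the one that deletion achieves without the RIP. With $p=\frac12$, the optimal rates for $L=1,2,3$ are $s^{-3/2}$, $s^{-1}$ and $s^{-2/3}$. In general, the width needed to guarantee a small error $\varepsilon R$ satisfies

$$\log s=\frac{\log(1/\varepsilon)+\mathcal O_{p,\kappa}(1)}{\alpha\,\theta^{L-1}} .$$

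This width is independent of the dense width and doubly exponential in $L$.

**The row-sum class.** All upper bounds apply to the smaller class of row-sum compressible networks. So do both lower bounds on $\mathcal E_{\rm del}$, and the lower bound $\mathcal E_{\rm any}\ge c_pRs^{-\alpha}$ at every depth. Hence $s^{1/2-1/p}$ is the optimal rate under exactly the hypotheses of [1]. The remaining lower bounds, including that of Corollary 3, use Euclidean row norms. We do not claim them for the row-sum class.

We finish with i-SpaSP itself. Given $(W,H)$, it sets $h=\mu(H)$ and $\mathcal S=\emptyset$. Each iteration computes $y=W^\top Wh_{\mathcal S^c}$ and lets $\Omega$ index the $2s$ largest entries of $y$. It then replaces $\mathcal S$ by the $s$ indices of $\Omega\cup\mathcal S$ at which $h$ is largest. Ties in $h$ are broken by a fixed order. The results below hold whether $y$ is ranked by value or by magnitude.

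**Lemma 6.** *Let $W$ satisfy Assumption 1, and let $h\ge0$. Sort the indices by decreasing $h$ into blocks $\mathcal T,\mathcal T_1,\mathcal T_2,\dots$ of size $s$, and put $\tau=\sum_{m\ge1}\|h_{\mathcal T_m}\|_2$. After $t$ iterations of i-SpaSP,*

$$\|h_{\mathcal T\setminus\mathcal S}\|_2\le7^{-t}\|h\|_2+\tfrac43\tau .$$

*For all sufficiently large $t$, the first term can be omitted.*

**Theorem 7.** *Suppose Assumption 1 holds and all hidden layers are row-sum compressible.*

*(a) If each $\mathcal S_\ell$ is found by $t\ge\log_7(3s^\alpha)$ iterations of i-SpaSP on $(W^{(\ell)},H^{(\ell)})$, then deletion gives*

$$e_L\le2Q\,s^{1/2-1/p}\Big(\sum_{j=1}^L1.1^j\Big)^{1/2}.$$

*(b) If i-SpaSP is instead run sequentially on $(W^{(\ell)},G^{(\ell)})$, with $s\ge2$ and sufficiently many iterations, then*

$$e_L\le5pQ\,\lfloor s/2\rfloor^{1-1/p}\sum_{i=1}^L\prod_{j=i}^{L-1}\big(5\|W^{(j)}\|_{1\to1}\big).$$

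For $L=1$, part (a) concerns the unmodified algorithm and improves (1) by a factor of order $\sqrt{ds}$. Part (b) removes the factors $d^{(L-i)/2}$ from the multi-layer bound of [1]. It also replaces the entrywise $\ell_1$ norm of each weight matrix by that of its largest column.

## 6 Conclusion

Compressible activations and bounded columns suffice for pruning to a width that does not depend on the dense network. The role of the RIP is to keep the exponent from deteriorating with depth, and without it no retraining can prevent that loss. Our results are theoretical and, as in [1], measure error on the given dataset. The optimal error of retraining for deep row-sum compressible networks without the RIP remains open.

## Appendix A: Main Proofs

We drop layer superscripts when only one layer is involved. Comparison with an integral gives

$$R\sum_{i\ge1}i^{-1/p}\le Q,\qquad R\sum_{i>k}i^{-1/p}\le pQk^{1-1/p},\qquad \sum_{i>k}i^{-2/p}\le k^{-2\alpha}.\tag{3}$$

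### A.1 Proof of Lemma 1

Put $b=\|U-MG\|_F$ and $\Lambda=\sum_i\rho_i\|M_{:,i}\|_2$. After $j$ additions in Step III, let $V=U(I-P_{\mathcal S})$ and $x_j=\|V\|_F^2-b^2$. The sequence $x_j$ is non-increasing. We may assume that all its terms are positive, since otherwise the claim holds.

Let $g_i=G_{i,:}(I-P_{\mathcal S})$, so that $\|g_i\|_2\le\rho_i$. Adding an index with $g_i\ne0$ lowers $\|V\|_F^2$ by $\|Vg_i^\top\|_2^2/\|g_i\|_2^2$. Let $\eta^2$ be the largest available decrease, with $\eta\ge0$. The rows of $V$ are orthogonal to the selected rows of $G$, so

$$\|V\|_F^2=\langle V,U-MG\rangle+\sum_iM_{:,i}^\top Vg_i^\top\le b\|V\|_F+\Lambda\eta .$$

Since $b\|V\|_F\le(b^2+\|V\|_F^2)/2$, this gives $\Lambda\eta\ge x_j/2>0$. Hence $x_{j+1}\le x_j-x_j^2/(4\Lambda^2)$, which implies

$$\frac1{x_{j+1}}\ge\frac1{x_j}+\frac1{4\Lambda^2}.$$

Summing over $32k$ steps yields $x_{32k}\le\Lambda^2/(8k)$. ∎

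### A.2 Proof of Theorem 2 and the Upper Bound in Corollary 3

Write $\omega=\omega_k(W)$, $z=\operatorname{tail}_k(H)$ and $\Delta=H-G$. Let $\Pi_1$ project onto the top $k$ right singular vectors of $W$. Let $\Pi$ project onto the span of these vectors and the top $k$ left singular vectors of $H$, and put $\Pi^\perp=I-\Pi$. Then $\Pi$ has rank at most $2k$, and $\|\Pi^\perp H\|_F\le z$.

We apply Lemma 1 with $M=W\Pi$, for which $U-MG=W(\Pi\Delta+\Pi^\perp H)$. The matrices $W\Pi_1$ and $W(I-\Pi_1)$ have orthogonal ranges. The second has operator norm $\varsigma_{k+1}(W)\le\omega\le\|W\|_{op}$. Therefore

$$\begin{aligned}\|U-MG\|_F^2&\le\|W\|_{op}^2\|\Pi_1\Delta\|_F^2+\omega^2\big(\|(\Pi-\Pi_1)\Delta\|_F^2+z^2\big)\\&\le\|W\|_{op}^2\|\Pi\Delta\|_F^2+\omega^2z^2 .\end{aligned}$$

For the second term of Lemma 1, note that $\|M\|_F^2\le\sum_{i\le2k}\varsigma_i(W)^2\le2k\omega^2$. Step II and the rank bound on $\Pi$ give

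$$\sum_i\rho_i^2\le2\operatorname{tail}_{2k}(G)^2\le2\|\Pi^\perp G\|_F^2\le4\big(z^2+\|\Pi^\perp\Delta\|_F^2\big).$$

By Cauchy–Schwarz, the second term is at most $\omega^2(z^2+\|\Pi^\perp\Delta\|_F^2)$.

The two terms involve orthogonal parts of $\Delta$. Adding them and using (2),

$$e_\ell^2\le\|W\|_{op}^2\,e_{\ell-1}^2+2\omega^2z^2 .$$

Iterating from $e_0=0$ proves Theorem 2.

If $H$ is compressible, keeping its $k$ largest rows and using (3) shows that $z\le Rk^{-\alpha}$. Together with $\omega\le\|W\|_F/\sqrt k$, this gives the upper bound in Corollary 3. ∎

### A.3 Proof of Lemma 4

Split the indices outside $\mathcal T$, in order of decreasing $h$, into blocks $\mathcal T_1,\mathcal T_2,\dots$ of size $j$, the last possibly smaller. By (3),

$$\sum_{m\ge1}\|h_{\mathcal T_m}\|_2\le\sum_{m\ge1}\sqrt j\,R\,(mj)^{-1/p}\le Qj^{-\alpha}.\tag{4}$$

Write $H-D_{\mathcal S}G=A+\sum_mE_m$, where

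$$A=D_{\mathcal S}(H-G)+D_{\mathcal T\setminus\mathcal S}H,\qquad E_m=D_{\mathcal T_m\setminus\mathcal S}H .$$

These matrices have disjoint row supports. Moreover, $\|A\|_F^2\le\|H-G\|_F^2+\|h_{\mathcal T\setminus\mathcal S}\|_2^2$ and $\tau:=\sum_m\|E_m\|_F\le Qj^{-\alpha}$.

If $\tau=0$, the claim is immediate. Otherwise, summing over the non-zero $E_m$,

$$A+\sum_mE_m=\sum_m\frac{\|E_m\|_F}\tau\Big(A+\frac{\tau E_m}{\|E_m\|_F}\Big).$$

This is a convex combination. Each matrix in parentheses has at most $|\mathcal S\cup\mathcal T|+j$ non-zero rows and squared norm $\|A\|_F^2+\tau^2$. Applying the restricted norm of $W$ to each column, and then the triangle inequality, proves the lemma. ∎

### A.4 Proof of Theorem 5: Upper Bounds

Let $1\le j\le k$, and let $\mathcal T$ index the $j$ largest rows of $H^{(\ell)}$. These are chosen in Step I, so the second term of Lemma 1 vanishes for $M=W^{(\ell)}D_{\mathcal T}$. Lemma 4 with $\mathcal S=\mathcal T$, together with (2), gives

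$$e_\ell^2\le\lambda_{2j}(W^{(\ell)})^2\big(e_{\ell-1}^2+Q^2j^{-2\alpha}\big).\tag{5}$$

Taking $M=0$ and using (3) gives

$$e_\ell\le\|U^{(\ell)}\|_F\le\lambda_1(W^{(\ell)})\,Q.\tag{6}$$

Deletion achieves (5) for any chosen $j\le s$ by keeping $\mathcal T$, and achieves (6) by keeping nothing. We may therefore treat both methods together. We take $k=s$ for deletion and $k=\lfloor s/37\rfloor\ge s/74$ for Algorithm 1.

**Assumption 1.** Taking $j=k$ in every layer yields

$$e_L^2\le Q^2k^{-2\alpha}\sum_{i=1}^L1.1^i\le11\cdot1.1^LQ^2k^{-2\alpha}.$$

Inequality (6) supplies the other term of the minimum.

**Assumption 2.** We claim that

$$e_{\ell-1}\le Qb\ \text{ and }\ b\ge k^{-\alpha}\quad\Longrightarrow\quad e_\ell\le3\kappa Qb^\theta.\tag{7}$$

For $b>1$, use (6). For $b\le1$, take $j=\lceil b^{-1/\alpha}\rceil\le\min\{k,2b^{-1/\alpha}\}$ in (5). This gives

$$e_\ell\le\kappa(4b^{-1/\alpha})^\gamma\sqrt2\,Qb\le3\kappa Qb^\theta .$$

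Let $K=(3\kappa)^{1/(1-\theta)}$, so that $3\kappa K^\theta=K$. For deletion, start from $e_0=0\le QKk^{-\alpha}$. Induction with (7) gives $e_L\le QKk^{-\alpha\theta^L}$.

For Algorithm 1, apply Lemma 1 to the first layer with $M=W^{(1)}$. Here $G^{(1)}=H^{(1)}$, so the first term vanishes. Also, $\rho_i=0$ on the $k$ largest rows, and $\rho_i\le\|H^{(1)}_{i,:}\|_2$ elsewhere. By (3),

$$e_1\le\kappa Qk^{1-1/p}/\sqrt{8k}\le QKk^{-\alpha}.$$

The induction now starts one layer later and gives $e_L\le QKk^{-\alpha\theta^{L-1}}$. ∎

### A.5 Proof of Theorem 5 and Corollary 3: Lower Bounds

By scaling $X$, we may take $R=1$. We temporarily allow a probability distribution in place of the dataset. The symbol $\|\cdot\|$ then denotes the $L^2$ norm instead of the Frobenius norm, and compressibility refers to the $L^2$ norms of the neurons. Let $v_N=N^{-1/2}(1,\dots,1)^\top\in\mathbb R^N$. We will use the fact that

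$$\text{a layer with at most $N$ neurons and norm at most $N^{-\alpha}$ is compressible.}\tag{8}$$

Indeed, its $i$-th largest neuron has norm at most $N^{-\alpha}i^{-1/2}\le i^{-1/p}$.

The next lemma amplifies a small signal while keeping every layer compressible.

**Lemma 8.** *Suppose layer $m\le L$ has $N$ neurons and $\|H^{(m)}\|\le a:=N^{-\alpha}/2$. Put $g=v_N^\top H^{(m)}$. For either assumption, there are weights $W^{(m)},\dots,W^{(L)}$ satisfying it such that layers $m,\dots,L$ are compressible and the first output coordinate is $\Gamma g$, where*

$$\Gamma a\ge\begin{cases}\min\{1,\ 1.1^{(L-m)/2}a\}&\text{under Assumption 1,}\\ 2^{-\alpha-1}N^{-\alpha\theta^{L-m+1}}&\text{under Assumption 2.}\end{cases}$$

*Every path of non-zero weights from layer $m$ to this coordinate has only positive weights.*

*Proof.* For Assumption 1, let $\Gamma=\min\{1/a,1.1^{(L-m)/2}\}$, and choose $\beta\in[1,\sqrt{1.1}]$ with $\beta^{L-m}=\Gamma$. Take $W^{(m)}$ orthogonal with first row $v_N^\top$. Take $W^{(\ell)}=\operatorname{diag}(\beta,1,\dots,1)$ for $\ell>m$. These matrices have the RIP, and since $g\ge0$, the first output is $\Gamma g$.

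In each later layer, the first neuron has norm at most $\Gamma a\le1$, and the others have joint norm at most $a$. For $2\le i\le N$, the $i$-th largest norm is thus at most $a/\sqrt{i-1}\le N^{-\alpha}/\sqrt i\le i^{-1/p}$.

For Assumption 2, set $n_m=N$, $a_m=a$ and $n_{L+1}=1$. Define

$$a_{\ell+1}=n_\ell^\gamma a_\ell,\qquad n_\ell=\lfloor a_\ell^{-1/\alpha}\rfloor\quad(m<\ell\le L),\qquad W^{(\ell)}=n_\ell^\gamma\,v_{n_{\ell+1}}v_{n_\ell}^\top .$$

Then $a_{m+1}=N^{-\alpha\theta}/2\le1$. Inductively, for $m<\ell\le L$ we have $n_\ell\ge1$ and

$$2^{-\gamma}a_\ell^\theta\le a_{\ell+1}\le a_\ell^\theta\le1 .$$

Since $\gamma/(1-\theta)=\alpha$, it follows that $a_{L+1}\ge2^{-\alpha}a_{m+1}^{\theta^{L-m}}$.

The weights are admissible because $\lambda_j(W^{(\ell)})=n_\ell^\gamma\min\{1,j/n_\ell\}^{1/2}\le j^\gamma$. For $\ell>m$, the layer $H^{(\ell)}=(a_\ell/a)v_{n_\ell}g$ has norm at most $a_\ell\le n_\ell^{-\alpha}$, so (8) applies. The output is $\Gamma g$ with $\Gamma=a_{L+1}/a$. ∎

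**Deletion.** Take one data point, $N=4s$ and $H^{(1)}=av_N$. Apply Lemma 8 with $m=1$. The first output is $\Gamma a$. Keeping at most $s$ neurons of the first layer reduces it to at most $\Gamma a/4$. Since the relevant paths have positive weights, later deletions cannot increase it. The error is therefore at least $3\Gamma a/4$, which proves both lower bounds on $\mathcal E_{\rm del}$. With one data point, the two notions of compressibility coincide.

**Arbitrary networks: a rank bound.** Take $N=4s$, $X=I_N$ and $W^{(0)}=N^{-1/p}I_N$, and let all other weights be $I_N$. This network is row-sum compressible and satisfies both assumptions. Any competitor has output of rank at most $s$, so its error is at least

$$\sqrt{N-s}\,N^{-1/p}=\tfrac{\sqrt3}2N^{-\alpha}.$$

This holds at every depth and settles the case $L=1$ of Theorem 5.

**Arbitrary networks: dependence on depth.** We build a signal that cannot be predicted from $s$ linear measurements of the input, and then amplify it.

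*Step 1: the signal.* Let $n$ be a power of two with $2s\le n<4s$, and put $N=4n$ and $a=N^{-\alpha}/2$. The input is $(x,1)$ with $x\sim\mathcal N(0,I_n)$. Choose $b>0$ with $\Pr(|x_1|>b)=q:=1/(32n)$.

The first layer consists of the $2n$ neurons $c\,\sigma(\pm x_i-b)$. Put $\phi(u)=c\,\sigma(|u|-b)$, and choose $c>0$ so that $\|H^{(1)}\|^2=n\,\mathbb E\phi^2=a^2$. This layer is compressible by (8). Its neurons sum to

$$f(x)=\sum_{i=1}^n\phi(x_i).$$

By Cauchy–Schwarz, $(\mathbb E\phi)^2\le q\,\mathbb E\phi^2$.

*Step 2: the signal cannot be predicted.* A network with at most $s$ neurons in its first layer computes a function of $Px$, for some orthogonal projection $P$ of rank at most $s$. Let $x'=Px+(I-P)\tilde x$, where $\tilde x$ is an independent copy of $x$. Then $x_i$ and $x'_j$ are jointly Gaussian standard variables with correlation $P_{ij}$.

Let $\hat\phi_r$ be the coefficients of $\phi$ in the orthonormal Hermite basis. The Hermite covariance formula [15] gives

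$$\operatorname{Cov}\big(\phi(x_i),\phi(x_j')\big)=\sum_{r\ge1}\hat\phi_r^2P_{ij}^r\le P_{ij}^2\operatorname{Var}\phi ,$$

where the inequality holds because $\phi$ is even and so $\hat\phi_1=0$. Given $Px$, the vectors $x$ and $x'$ are independent and identically distributed. Therefore

$$\operatorname{Var}\mathbb E[f\mid Px]=\operatorname{Cov}\big(f(x),f(x')\big)\le\|P\|_F^2\operatorname{Var}\phi\le s\operatorname{Var}\phi .$$

Since $\operatorname{Var}f=n\operatorname{Var}\phi$, every measurable $\psi$ satisfies

$$\|f-\psi(Px)\|^2\ge(n-s)(1-q)\,\mathbb E\phi^2\ge a^2/4.\tag{9}$$

*Step 3: passing the signal through an isometry.* Let $L\ge2$, let $F$ be a $2n\times2n$ Hadamard matrix, and set

$$W^{(1)}=N^{-1/2}\begin{pmatrix}F\\-F\end{pmatrix}.$$

Its columns are orthonormal, so it satisfies both assumptions and $\|H^{(2)}\|\le a$. At each input,

$$g:=v_N^\top H^{(2)}=N^{-1}\|FH^{(1)}\|_1\le f/2 .$$

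Equality holds when at most one first-layer neuron is active. Hence

$$(f-2g)^2\le\sum_{i\ne j}\Big(\phi(x_i)^2\,\mathbf 1\{|x_j|>b\}+\phi(x_i)\phi(x_j)\Big).$$

Taking expectations gives $\|f-2g\|^2\le2n^2q\,\mathbb E\phi^2=a^2/16$. By (9), $g$ has distance at least $a/8$ from every function of $Px$.

Complete the network by Lemma 8 with $m=2$. Its first output $u=\Gamma g$ has distance at least $\varepsilon:=\Gamma a/8$ from every function of $Px$. Since $N<16s$, this $\varepsilon$ is at least a constant multiple of the rate claimed for $\mathcal E_{\rm any}$, under either assumption.

For Corollary 3, allow any $L\ge1$, and take instead $W^{(1)}=v_{2n}^\top$ and $W^{(\ell)}=1$ for $\ell\ge2$. These weights have Frobenius norm 1. Every later layer, and the output, equals $u=f/\sqrt{2n}$, which has norm at most $a\le1$. By (9), its distance from every function of $Px$ is at least $\varepsilon:=a/(2\sqrt{2n})$. This is of order $s^{-1/p}$.

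*Step 4: a finite dataset.* In both constructions $u\ge0$. Let a bar denote clipping to $[0,C]$, with $C$ so large that $\|u-\bar u\|\le\varepsilon/2$. If $w$ is the first output of a competitor, then $\bar w$ is still a function of some $Px$. Hence $\|\bar u-\bar w\|\ge\varepsilon/2$.

ReLU networks of a fixed architecture have finite pseudo-dimension [16], and clipping preserves this. For a bounded class of finite pseudo-dimension and a bounded target, the empirical squared loss converges in probability to its mean, uniformly over the class [17]. Together with the law of large numbers, this provides a finite sample, of some size $B$, with two properties:

- The root mean square of $\bar u-\bar w$, and hence of $u-w$, is at least $\varepsilon/4$ for every competitor.
- The root mean square of each dense neuron is at most twice its $L^2$ norm.

Divide the sampled inputs by $2\sqrt B$ and use them as the columns of $X$. By positive homogeneity, all hidden layers are compressible, and every competitor has Frobenius error at least $\varepsilon/8$. ∎

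### A.6 Proof of Lemma 6

Let $\mathcal D=\mathcal T\setminus\mathcal S$ before an iteration. Every member of $\mathcal T\cap(\Omega\cup\mathcal S)$ survives the thresholding. So after the iteration this set becomes $\mathcal D'=\mathcal D\setminus\Omega$.

Suppose $\mathcal D'\ne\emptyset$. Then $|\Omega|=2s$, so $|\Omega\setminus\mathcal T|\ge s$ and there is an injection $\pi:\mathcal D'\to\Omega\setminus\mathcal T$. Write $y=h_{\mathcal S^c}+z$, where $z=(W^\top W-I)h_{\mathcal S^c}$. Under either ranking, $y_i\le|y_{\pi(i)}|$ for $i\in\mathcal D'$. Thus

$$0\le h_i\le h_{\pi(i)}+|z_i|+|z_{\pi(i)}| .$$

With $\mathcal J=\mathcal D'\cup\pi(\mathcal D')$, it follows that $\|h_{\mathcal D'}\|_2\le\|h_{\mathcal T_1}\|_2+\sqrt2\|z_{\mathcal J}\|_2$.

By the RIP, principal submatrices of $W^\top W-I$ of order at most $3s$ have operator norm at most $0.1$. We have $|\mathcal J|\le2s$, and

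$$h_{\mathcal S^c}=h_{\mathcal D}+\sum_mh_{\mathcal T_m\setminus\mathcal S}$$

is a sum of $s$-sparse vectors. Therefore $\|z_{\mathcal J}\|_2\le0.1(\|h_{\mathcal D}\|_2+\tau)$. Since $0.1\sqrt2<1/7$,

$$\|h_{\mathcal D'}\|_2\le\tfrac17\|h_{\mathcal D}\|_2+\tfrac87\tau .$$

This also holds when $\mathcal D'=\emptyset$, and iterating it proves the bound. The sets $\mathcal D$ decrease and so are eventually constant. Letting $t\to\infty$ proves the last statement. ∎

### A.7 Proof of Theorem 7

**(a)** Let $h=\mu(H^{(\ell)})$, which dominates the Euclidean row norms. By (3) and (4), $\|h\|_2\le Q$ and $\tau\le Qs^{-\alpha}$. Lemma 6 and the choice of $t$ give $\|h_{\mathcal T\setminus\mathcal S_\ell}\|_2\le\frac53Qs^{-\alpha}$. Lemma 4 with $j=s$, together with (2), now yields

$$e_\ell^2\le1.1\big(e_{\ell-1}^2+4Q^2s^{-2\alpha}\big).$$

Iterating from $e_0=0$ proves (a).

**(b)** Fix a layer. Put $h=\mu(G)$, $r=\lfloor s/2\rfloor$ and $\Sigma=\sum_{i>r}h_{(i)}$. Since the sorted entries decrease,

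$$s\,h_{(s)}\le2\sum_{r<i\le s}h_{(i)},\qquad s\,h_{(ms)}\le\sum_{(m-1)s<i\le ms}h_{(i)}\quad(m\ge2).$$

Hence $\sqrt s\,\tau\le s\sum_{m\ge1}h_{(ms)}\le2\Sigma$. For large $t$, Lemma 6 gives

$$\|h_{\mathcal S^c}\|_1\le\sqrt s\,\|h_{\mathcal T\setminus\mathcal S}\|_2+\|h_{\mathcal T^c}\|_1\le\tfrac83\Sigma+\Sigma\le4\Sigma .$$

The quantity $\Sigma$ is at most the sum of $h$ outside the positions of the $r$ largest entries of $\mu(H)$. By (3), therefore, $\Sigma\le\eta+\|H-G\|_1$, where $\eta=pQr^{1-1/p}$.

Put $\epsilon_\ell=\|H^{(\ell)}-D_{\mathcal S_\ell}G^{(\ell)}\|_1$. Since $G\ge0$,

$$\epsilon_\ell\le\|H-G\|_1+\|h_{\mathcal S^c}\|_1\le5\|H-G\|_1+4\eta .$$

The term $\|H-G\|_1$ vanishes for $\ell=1$ and is at most $\|W^{(\ell-1)}\|_{1\to1}\epsilon_{\ell-1}$ for $\ell\ge2$. Unrolling the recursion gives

$$\epsilon_L\le4\eta\sum_{i=1}^L\prod_{j=i}^{L-1}\big(5\|W^{(j)}\|_{1\to1}\big).$$

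Finally, $e_L\le\lambda_1(W^{(L)})\,\epsilon_L\le\sqrt{1.1}\,\epsilon_L$, and $4\sqrt{1.1}<5$. ∎
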